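# Ordinal Mind Change Bounds by Lexicographic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Jain and Sharma proved that every indexed family with finite elasticity and M-finite thickness is identifiable from positive data with a constructive ordinal bound on mind changes. A short, self-contained proof of this theorem is given. The learner conjectures the consistent language whose characteristic sequence looks lexicographically least, and never tests a hypothesis for minimality under inclusion. The ordinal counter comes from one application of the recursion theorem, without ordinal arithmetic. The companion theorem for conservative machines follows in a few lines. An example shows that the main theorem fails if M-finite thickness is omitted.

*Key words:* Inductive inference, ordinal mind change bounds, finite elasticity, lexicographic order

## 1 Introduction

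Suppose a learner is shown the positive multiples of an unknown number, and always guesses the greatest common divisor of its data. No constant bounds how often it changes its mind. Yet after seeing one example $x$, it can promise to do so at most $\log_2 x$ times. Freivalds and Smith [5] formalized such promises by giving the learner a counter that holds a constructive ordinal and decreases at each mind change. In this example the counter can start at $\omega$.

Ambainis, Jain and Sharma [2] asked which properties of a class guarantee such a counter. Their main sufficient condition, Theorem 27 of [2], is finite elasticity together with M-finite thickness. They first construct a learner that converges on every text, including texts for languages outside the class. They then show that any such learner has an ordinal counter. We keep this plan and simplify both steps.

The learner in [2], adapted from Mukouchi [11], searches for a consistent language that is minimal under inclusion. It has to test minimality on finite restrictions of the languages, where incomparable languages may appear to be nested. The convergence proof splits into two cases, imports a lemma of Mukouchi on minimal concepts of arbitrary languages, and then shows that the approximate tests settle.

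We replace inclusion by the lexicographic order of characteristic sequences. This order extends inclusion, so a least language under inclusion is also lexicographically least. It is linear, so one of the finitely many minimal concepts precedes every consistent language. Truncation never reverses it, so no competitor, however late it appears, can look smaller than that concept. Convergence is then immediate.

For the counter, [2] assigns to each node of a tree of mind changes a limit of sums of the notations of its descendants. We use the same classical method, effective transfinite recursion (see [13]), but build each notation directly above the preceding one. Every comparison that the counter needs is then part of the definition of Kleene's system.

Machines that converge on every text are called *confident* in [12], and Sharma, Stephan and Ventsov [15] study more general kinds of counters. Luo and Schulte [9] characterize ordinal mind change bounds topologically, for learners that need not be computable. Akama [1] assigns an order type to each class with finite elasticity and relates it to mind change complexity. In the theorem considered here, both learner and counter must be computable, and the hypotheses must be indices in the given family. Proposition 11 shows that finite elasticity alone does not suffice for this.

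The main theorem is Theorem 9. Its proof uses only Theorem 3 and Lemma 5, and the only outside results needed are the s-m-n theorem and the recursion theorem. The results of [2] on pattern languages and monotonic strategies are independent of this theorem and are not treated here.

## 2 Preliminaries

Our notation follows [2]. Let $N=\{0,1,2,\ldots\}$, let $\langle\cdot,\cdot\rangle$ be a computable pairing bijection, and let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the partial computable functions.

A *language* is a subset of $N$. A *text* $T$ is an infinite sequence over $N\cup\{\#\}$, and $T[n]$ is its prefix of length $n$. The set of finite sequences over $N\cup\{\#\}$ is SEQ, the empty sequence is $\Lambda$, and $\sigma\subseteq\tau$ means that $\sigma$ is a prefix of $\tau$. The *content* of a sequence is the set of numbers occurring in it. A text with content $L$ is a text *for* $L$.

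A *machine* is a total computable map $\mathbf M:\mathrm{SEQ}\to N\cup\{?\}$, where "?" stands for no conjecture. It *converges* on $T$ if $\mathbf M(T[n])$ is eventually constant. An *indexed family* is a sequence of languages $\mathcal L=L_0,L_1,\ldots$ for which "$x\in L_i$" is decidable in $i$ and $x$. We write $\mathrm{range}(\mathcal L)=\{L_i\mid i\in N\}$.

**Definition 1** [6,3] Let $\mathcal L$ and $\mathcal L'=L'_0,L'_1,\ldots$ be indexed families. $\mathbf M$ *identifies $\mathcal L$ with respect to the hypothesis space $\mathcal L'$* if, on every text for any $L\in\mathrm{range}(\mathcal L)$, it converges to some $j$ with $L'_j=L$.

Let $(O,\prec)$ be Kleene's system of ordinal notations [7,13]. The relation $\prec$ is a well-founded partial order on $O\subseteq N$, and writing $a\prec b$ includes the assertion that $a,b\in O$. We need only the following clauses of its definition.

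- $1\in O$.
- If $b\in O$, then $b\prec 2^b$.
- If $\varphi_e$ is total and $\varphi_e(0)\prec\varphi_e(1)\prec\cdots$, then $\varphi_e(k)\prec 3\cdot5^e$ for all $k$.

**Definition 2** [5,2] A *counter* is a computable map $\mathbf F:\mathrm{SEQ}\to O$ such that $\mathbf F(\tau)\preceq\mathbf F(\sigma)$ whenever $\sigma\subseteq\tau$. For $\alpha\in O$, we say that $\mathcal L\in\mathbf{TxtEx}_\alpha$ *with respect to* $\mathcal L'$ if there are a machine $\mathbf M$ and a counter $\mathbf F$ such that

(a) $\mathbf M$ identifies $\mathcal L$ with respect to $\mathcal L'$,

(b) $\mathbf F(\Lambda)=\alpha$, and

(c) on each text $T$ for a member of $\mathrm{range}(\mathcal L)$, if $?\ne\mathbf M(T[n])\ne\mathbf M(T[n+1])$, then $\mathbf F(T[n+1])\prec\mathbf F(T[n])$.

## 3 Ordinal Complexity and Convergence on All Texts

We begin with the construction of counters. It does not depend on the hypothesis space.

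**Theorem 3** [2, Theorem 17] *If $\mathbf M$ converges on every text, then there is a counter $\mathbf F$ that strictly decreases whenever the output of $\mathbf M$ changes.*

PROOF. Write $\sigma\lhd\tau$ if $\sigma\subseteq\tau$ and $\mathbf M(\sigma)\ne\mathbf M(\tau)$. There is no infinite chain $\sigma_0\lhd\sigma_1\lhd\cdots$, since its union would be a text on which $\mathbf M$ diverges.

Let $\tau_0,\tau_1,\ldots$ list SEQ effectively and without repetition. By the recursion theorem there is a total computable function $h$ on $\mathrm{SEQ}\times N$ such that $h(\sigma,b)=3\cdot5^e$, where $e$ is a program for the sequence

$$
b_0=b,\qquad
b_{k+1}=\begin{cases}h(\tau_k,b_k),&\text{if }\sigma\lhd\tau_k;\\[2pt] 2^{b_k},&\text{otherwise.}\end{cases}
\tag{1}
$$

In detail, the s-m-n theorem gives a total computable $s$ such that $s(p,\sigma,b)$ is a program for (1) with $\varphi_p$ in place of $h$. Choose $p$ with $\varphi_p(\sigma,b)=3\cdot5^{s(p,\sigma,b)}$ for all $\sigma,b$, and put $h=\varphi_p$.

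We claim that, for every $\sigma$ and every $b\in O$,

$$
b=b_0\prec b_1\prec b_2\prec\cdots\prec h(\sigma,b).
\tag{2}
$$

As there is no infinite $\lhd$-chain, we may assume inductively that the claim holds for all $\tau$ with $\sigma\lhd\tau$. In particular, $c\prec h(\tau,c)$ for all such $\tau$ and all $c\in O$. So in both cases of (1), $b_k\in O$ implies $b_k\prec b_{k+1}$. The limit clause in the definition of $O$ now gives (2).

The counter reads its input one symbol at a time. It stores a pair $(\sigma,b)$, initially $(\Lambda,1)$, and its value is $h(\sigma,b)$. Whenever the prefix just read, say $\tau_k$, satisfies $\sigma\lhd\tau_k$, it replaces $(\sigma,b)$ by $(\tau_k,b_k)$, with $b_k\in O$ computed from (1). Thus $\mathbf M(\sigma)$ is always the current output of $\mathbf M$, and the pair is replaced exactly when that output changes. By (2), each replacement lowers the value:

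$$h(\tau_k,b_k)=b_{k+1}\prec h(\sigma,b).\qquad\square$$

## 4 Ordinal Complexity and Finite Elasticity

By Theorem 3, with $\alpha=\mathbf F(\Lambda)$, it is enough to identify a family by a machine that converges on every text.

**Definition 4** [16,10] $\mathcal L$ has *finite elasticity* if there are no infinite sequences $w_0,w_1,\ldots\in N$ and $A_0,A_1,\ldots\in\mathrm{range}(\mathcal L)$ such that, for every $k$, $\{w_i\mid i<k\}\subseteq A_k$ and $w_k\notin A_k$.

In such sequences the $w_k$ are automatically pairwise distinct, and so are the $A_k$. Finite elasticity enters our proofs only through the following known fact. Compare the characteristic samples of Angluin [4], and their use for arbitrary target languages by Kobayashi and Yokomori [8].

**Lemma 5** *If $\mathcal L$ has finite elasticity, then every $S\subseteq N$ has a finite subset $D$ such that, for all $i$, $D\subseteq L_i$ implies $S\subseteq L_i$.*

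PROOF. Suppose not. Given $w_0,\ldots,w_{k-1}\in S$, choose $A_k\in\mathrm{range}(\mathcal L)$ that contains them but does not contain $S$, and choose $w_k\in S-A_k$. The resulting sequences contradict finite elasticity. $\square$

The result on conservative machines follows at once from this lemma. It is not needed for the main theorem.

**Definition 6** [3] $\mathbf M$ is *conservative* with respect to $\mathcal L'$ if $\mathbf M(\tau)=\mathbf M(\sigma)$ whenever $\sigma\subseteq\tau$, $\mathbf M(\sigma)\neq{?}$ and $\mathrm{content}(\tau)\subseteq L'_{\mathbf M(\sigma)}$.

**Theorem 7** [2, Theorem 24] *Suppose that $\mathbf M$ identifies $\mathcal L$ conservatively with respect to an indexed family $\mathcal L'$ of finite elasticity. Then there is an $\alpha\in O$ such that $\mathcal L\in\mathbf{TxtEx}_\alpha$ with respect to $\mathcal L'$.*

PROOF. Call $\rho$ *consistent* if $\mathbf M(\rho)\ne{?}$ and $\mathrm{content}(\rho)\subseteq L'_{\mathbf M(\rho)}$. This property is decidable. Let $\mathbf M'(\sigma)=\mathbf M(\rho)$ for the longest consistent $\rho\subseteq\sigma$, and let $\mathbf M'(\sigma)={?}$ if there is none.

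If a text $T$ has only finitely many consistent prefixes, then $\mathbf M'$ converges on $T$. Otherwise, by Lemma 5 for $\mathcal L'$, a long enough consistent prefix $\rho$ satisfies $\mathrm{content}(T)\subseteq L'_{\mathbf M(\rho)}$. By conservativeness, $\mathbf M$ outputs $\mathbf M(\rho)$ from then on, and hence so does $\mathbf M'$. Every text for a member of $\mathrm{range}(\mathcal L)$ falls under the second case. So $\mathbf M'$ identifies $\mathcal L$ and converges on every text, and Theorem 3 applies. $\square$

We turn to the main theorem.

**Definition 8** [11,14] A *minimal concept* of $D$ within $\mathcal L$ is a $\subseteq$-minimal member of $\{L\in\mathrm{range}(\mathcal L)\mid D\subseteq L\}$. The family $\mathcal L$ has *M-finite thickness* if, for every nonempty finite $D$,

(MEF) each $L_i\supseteq D$ contains a minimal concept of $D$, and

(MFF) $D$ has only finitely many minimal concepts.

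In [2], MEF is also required for $D=\emptyset$. We do not need that case. Note that MFF counts languages, each of which may have infinitely many indices.

**Theorem 9** [2, Theorem 27] *If an indexed family $\mathcal L=L_0,L_1,\ldots$ has finite elasticity and M-finite thickness, then there is an $\alpha\in O$ such that $\mathcal L\in\mathbf{TxtEx}_\alpha$ with respect to $\mathcal L$.*

PROOF. Identify a language $A$ with its characteristic sequence, and write $A[n]$ for the first $n$ bits. Let $\le_{\rm lex}$ be the lexicographic order, with $0$ before $1$. Clearly:

(i) if $A\subseteq B$, then $A\le_{\rm lex}B$;

(ii) if $A\le_{\rm lex}B$, then $A[n]\le_{\rm lex}B[n]$ for all $n$, and if moreover $A\ne B$, the inequality is strict for all large $n$.

Fix an index $d$ of $\emptyset$ if $\emptyset\in\mathrm{range}(\mathcal L)$, and put $d=0$ otherwise. Call $i$ a *candidate* for $T[n]$ if $i\le n$ and $\emptyset\ne\mathrm{content}(T[n])\subseteq L_i$. Define a machine as follows.

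> $\mathbf M(T[n])$: Output the candidate $i$ for which $L_i[n]$ is lexicographically least, breaking ties in favor of the smallest index. If there is no candidate, output $d$.

Let $T$ be any text, and put $S=\mathrm{content}(T)$ and $V=\{i\mid S\subseteq L_i\}$. If $S=\emptyset$, then $\mathbf M$ always outputs $d$, which is correct if $S\in\mathrm{range}(\mathcal L)$. Otherwise Lemma 5 gives a finite $D\subseteq S$, which we may take nonempty, such that $V=\{i\mid D\subseteq L_i\}$. Once all of $D$ has appeared, the candidates for $T[n]$ are exactly the $i\le n$ in $V$. If $V=\emptyset$, then $S\notin\mathrm{range}(\mathcal L)$ and $\mathbf M$ converges to $d$. So assume $V\ne\emptyset$.

By M-finite thickness, each $L_i$ with $i\in V$ contains one of the finitely many minimal concepts of $D$. Take the lexicographically least of these concepts, and let $j$ be its smallest index. Then $j\in V$, and (i) gives

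$$
L_j\le_{\rm lex}L_i\quad\text{for all }i\in V.
\tag{3}
$$

By (ii), $L_j[n]\le_{\rm lex}L_i[n]$ for all $i\in V$ and all $n$. For large $n$ the inequality is strict for each of the finitely many $i<j$ in $V$, because these have $L_i\ne L_j$. Hence $\mathbf M$ converges to $j$ on $T$.

If $S\in\mathrm{range}(\mathcal L)$, then $L_j\le_{\rm lex}S$ by (3), while $S\le_{\rm lex}L_j$ by (i). So $L_j=S$. Thus $\mathbf M$ identifies $\mathcal L$ with respect to $\mathcal L$ and converges on every text, and Theorem 3 applies. $\square$

A family has *finite thickness* if each number belongs to only finitely many of its languages (see [3]).

**Corollary 10** [2, Corollary 29] *If an indexed family $\mathcal L$ has finite thickness, then there is an $\alpha\in O$ such that $\mathcal L\in\mathbf{TxtEx}_\alpha$ with respect to $\mathcal L$.*

PROOF. A nonempty $D$ is contained in only finitely many languages of the family, which gives MEF and MFF. Sequences as in Definition 4 would put $w_0$ in the infinitely many languages $A_1,A_2,\ldots$, so $\mathcal L$ has finite elasticity. Apply Theorem 9. $\square$

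M-finite thickness was used only to obtain the least element in (3). It cannot simply be dropped from Theorem 9.

**Proposition 11** *There is an indexed family $\mathcal L$ that has finite elasticity and satisfies MEF, but is not in $\mathbf{TxtEx}_\alpha$ with respect to $\mathcal L$ for any $\alpha\in O$.*

PROOF. Let $T_e$ be the constant text $2e,2e,\ldots$. Run program $e$ on $T_e[0],T_e[1],\ldots$ in succession, and put

$$
L_{\langle e,k\rangle}=\begin{cases}\{2e,\,2t+1\},&\text{if this run first outputs }\langle e,k\rangle\text{ at computation step }t;\\ \{2e\},&\text{if it never outputs }\langle e,k\rangle.\end{cases}
$$

Membership of $2t+1$ is decided by simulating the run up to step $t$, so this is an indexed family. Its languages have at most two elements, which gives finite elasticity and MEF.

Suppose that $\mathbf M=\varphi_e$ and $\mathbf F$ witness $\mathcal L\in\mathbf{TxtEx}_\alpha$ with respect to $\mathcal L$. Every prefix of $T_e$ extends to a text for $L_{\langle e,0\rangle}$, so $\mathbf F$ decreases at every mind change along $T_e$. Hence $\mathbf M$ outputs only finitely many indices on $T_e$, and $L_{\langle e,k\rangle}=\{2e\}$ for some $k$. Thus $T_e$ is a text for a language of the family. But the indices of $\{2e\}$ are exactly those $\langle e,k\rangle$ that $\mathbf M$ never outputs on $T_e$, a contradiction. $\square$

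## 5 Conclusion

Each hypothesis of the theorem of Ambainis, Jain and Sharma is used once in the proof above. Finite elasticity makes the set of consistent languages stabilize on every text. M-finite thickness gives that set, when it is nonempty, a lexicographically least member. A machine finds this member in the limit by comparing binary words, and one recursion supplies its ordinal counter. As in [2], the resulting ordinal depends on the family and is not claimed to be optimal.
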